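# News Utility and the Coase Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller without commitment posts prices to a privately informed buyer with news utility. As in Duraj (2018), only outside events produce news. Values have a density bounded above and away from zero, a public signal is available, and the buyer cannot leave the market. Let $\Lambda$ be her aggregate loss aversion, and let the discount factor $\delta$ tend to one.

In the gap case, where the classical Coase conjecture covers all equilibria, the decisive quantity is $\Lambda/\sqrt{1-\delta}$. If it tends to zero, every equilibrium is Coasian. If it tends to infinity, as it does for any fixed $\Lambda>0$, every continuous non-decreasing price schedule weakly above the lowest value is approximately an equilibrium outcome, with almost no delay. This includes perfect price discrimination, and also prices above values. If there is no gap, or the gap is small given a fixed $\Lambda>0$, the seller can earn almost the full surplus with no type paying more than her value on path. In the equilibria we construct, the buyer's response is unique for every positive value and she experiences no news on path.

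## 1 Introduction

A seller who is turned down can make another offer, and a buyer who expects this has a reason to wait. With classical preferences this ruins the seller. If the lowest value exceeds his cost (the *gap case*), then in every equilibrium his profit falls to that value as offers become frequent. This is the Coase conjecture. Without a gap he may do better, but even full commitment earns him only the static monopoly profit.

A buyer with news utility also cares about what she hears while she waits. Duraj (2018) shows that this makes the timeline of a mechanism a design variable, and closes by asking what happens when the designer cannot commit. Later work shows that a committed designer can extract the full surplus with multi-stage lotteries. It is natural to expect these gains to disappear without commitment, since the seller would rather sell at once than keep the buyer in suspense.

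We show that they need not disappear, even if the seller can only post prices. Write $\kappa=\Lambda/\sqrt{1-\delta}$. For values with a density bounded above and away from zero, and with a public signal, we prove three results as $\delta\to1$.

- **The Coase conjecture fails when $\kappa\to\infty$.** In the gap case, any continuous non-decreasing price schedule weakly above the lowest value is a limit of equilibrium outcomes with vanishing delay (Theorem 1).
- **Full extraction is compatible with individual rationality.** Suppose there is no gap and $\kappa\to\infty$, or that $\Lambda>0$ is fixed and the gap is small. Then the seller can earn almost the full surplus while no type pays more than her value on path (Theorem 2).
- **The square root is the right scale.** If $\kappa\to0$, then in the limit no equilibrium beats the static monopoly profit, and in the gap case all equilibria are Coasian (Theorem 3).

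The seller discriminates by descending a ladder of prices. Between two rungs, the buyer slowly learns whether there will be an extra sale. Types who are meant to keep waiting would not buy in that sale, so the information means nothing to them. A type who should already have bought would take it, so every signal is news to her. She buys early to avoid this.

The harder problem is the seller's own impatience. In the gap case he wants to clear the market once only low types remain, and classical equilibria unravel from there. We show that suspense can make *all* remaining types accept a price slightly above the lowest value. This yields an explicit credible punishment and stops the unravelling. For Theorem 2 with a gap, we show that a margin of order $1-\delta$ over this punishment can be amplified to a margin of order one, using only a small mass of types.

Theorem 3 rests on an inequality that bounds the total squared size of percentile-by-percentile news by a second moment.

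As in the classical game, the buyer cannot commit to leave or to stop listening. Theorems 1 and 2 assert that equilibria with the stated properties exist, and do not select among equilibria. In the gap case their threats involve purchases above value off path.

The next subsection describes preferences, and Subsection 1.2 discusses earlier work. Section 2 constructs the equilibria and Section 3 treats weak loss aversion. Proofs are in the appendices.

### 1.1 Preferences

**Intrinsic utility.** A buyer of type $\theta\ge0$ faces random offers $p_0,p_1,\ldots\in[0,\infty]$, where $\infty$ means no offer. If she first accepts at date $\tau$, her outcomes in the good and money dimensions are
$$X^g=\delta^\tau\theta,\qquad X^m=-\delta^\tau p_\tau .$$
Both are zero if $\tau=\infty$. Intrinsic utility is $X^g+X^m$. Throughout, $\delta\in(0,1)$ and $r=1-\delta$.

**News utility.** When her belief about $X^j$ moves from $L$ to $L'$, she experiences
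$$\mathcal N^j(L'|L)=\mu^j\int_0^1\xi^j\big(L'^{-1}(u)-L^{-1}(u)\big)\,du .$$
Here $L^{-1}$ is the quantile function, $\xi^j(y)=y$ for $y\ge0$, and $\xi^j(y)=\lambda^jy$ for $y<0$, with $\mu^j\ge0$ and $\lambda^j\ge1$. Put
$$\Lambda^j=\mu^j(\lambda^j-1),\qquad \Lambda=\Lambda^g+\Lambda^m,\qquad \kappa=\Lambda/\sqrt r .$$
This is the specification of Duraj (2018), which has no discounting, applied to present values. Since $\xi^j$ is positively homogeneous, utilities may be measured in the units of any date.

**Decision procedure.** Each date follows Duraj's timeline C. The buyer sees the offer, experiences the news, and decides after a delay. As in his Assumptions 1–4, she is sophisticated, ignores past news, and does not treat her own decision as news.

A *plan* says at which histories she accepts, given that she has not yet bought. Let $\tau_t$ be the first date after $t$ at which the plan accepts, and let $X^j_t$ be the resulting outcome. Write $\mathbb E_t$ and $\mathrm{law}_t$ for conditioning on the history up to and including $p_t$. Let
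$$d(L,L')=\int_0^1|L^{-1}(u)-L'^{-1}(u)|\,du=\int_{\mathbb R}|L(x)-L'(x)|\,dx$$
be the Wasserstein distance.

We have $\xi^j(y)=\frac{\lambda^j+1}2y-\frac{\lambda^j-1}2|y|$, and conditional means form a martingale. So after a rejection at $t$, the expected news utility of date $t+1$ is $-c_t$, where
$$c_t=\sum_{j=g,m}\frac{\Lambda^j}{2}\,\mathbb E_t\,d\big(\mathrm{law}_{t+1}X^j_t,\ \mathrm{law}_tX^j_t\big)\ge0. \tag{1}$$
The *value of waiting* at $t$ is
$$\mathbb E_t\Big[\delta^{\tau_t}(\theta-p_{\tau_t})-\sum_{t\le s<\tau_t}c_s\Big]. \tag{2}$$
A plan is *consistent* if, at every history, it accepts exactly when $\delta^t(\theta-p_t)$ is at least (2).

### 1.2 Related Literature

News utility is due to Kőszegi and Rabin (2009). They and Dillenberger (2010) study aversion to the gradual resolution of risk. The square-root growth of the variation of a bounded martingale, used in Lemma 1, goes back to Mertens and Zamir (1977).

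The closest results concern surplus extraction with commitment. Ahn, Zhang and Zhang (2026) and Rivera Mora and Strack (2025) obtain full extraction for broad classes of non-expected-utility agents. Zhang and Zhang (2026) identify first-order risk aversion as the key property, and their Appendix E gives a construction for news utility. The principle of insuring truthful types while exposing deviators to multi-stage risk comes from this literature, and Proposition 1 is a posted-price version of it. Offers that tempt only deviators also appear in Ostrizek and Shishkin (2023). In all these papers the designer commits to a mechanism. Our contribution is to make extraction sequentially rational and to find the scale at which it becomes so.

The conjecture of Coase (1972) was proved for the gap case by Fudenberg, Levine and Tirole (1985) and Gul, Sonnenschein and Wilson (1986). Without a gap, Ausubel and Deneckere (1989) sustain profits up to the static monopoly level, which is also the commitment bound (Stokey, 1979). Like them, we deter price cuts by changing the continuation equilibrium. Our no-gap punishment has the stick-and-carrot form of Abreu (1986). Bagnoli, Salant and Swierzbinski (1989) obtain perfect discrimination with finitely many buyers and known demand. Board and Pycia (2014) restore monopoly pricing through outside options. Neither feature is present here.

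With loss-averse buyers, Heidhues and Kőszegi (2014) study random sales under commitment, and Rosato (2017) studies two-period negotiations.

## 2 Price discrimination without commitment

### 2.1 Set Up

A risk-neutral seller with discount factor $\delta$ has one good, which he values at zero. The buyer privately knows $\theta$.

**Assumption (F).** The type has distribution $F$ on $[a,b]$, where $0\le a<b$, with a density satisfying $0<f_0\le f\le f_1$.

The gap case is $a>0$. At each date a public signal is drawn, uniform and independent of everything before it. The seller then posts a price and the buyer decides. Acceptance ends the game.

An *equilibrium* consists of a behavior strategy for the seller, jointly measurable plans for the types, and beliefs on $[a,b]$, such that:

1. every plan is consistent;
2. the seller's strategy is optimal after every history, given his belief;
3. beliefs start at $F$, change only after rejections, and follow Bayes' rule when the rejection has positive probability;
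4. the set of prices accepted by some type at some history is bounded.

The last condition keeps utilities finite, and the bound may depend on the equilibrium. We call an equilibrium *simple* if, in addition:

- (a) a rejection of probability zero leaves the seller's belief unchanged;
- (b) every type $\theta>0$ has only one consistent plan against the seller's strategy;
- (c) on path, each type's date and price of purchase are deterministic, so that she experiences no news.

Property (b) means that the buyer cannot escape by coordinating her selves on a better plan.

### 2.2 Incentives of the buyer

A *policy* specifies each date's price as a function of the signals seen since the policy began. A *suspense* of length $n$ between policies $\mathcal C^1$ and $\mathcal C^0$ is the following policy. The signals generate a martingale with
$$z_0=\tfrac12,\qquad z_1,\dots,z_{n-1}\in[\tfrac14,\tfrac34],\qquad z_n\in\{0,1\},$$
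specified in Appendix A. No offer is made on the first $n-1$ dates. On the $n$-th date, $\mathcal C^{z_n}$ starts.

Let $\mathcal C$ be a policy with first price $p'$. Given $x\ge0$ and $n$, put
$$\beta=\delta^n,\qquad q=(1-\beta)x+\beta p'.$$
To place a *rung* $(x,p,n)$ before $\mathcal C$, offer $p$ and then run a suspense of length $n$ between these two policies:

- offer $q$, make no offer for $n-1$ dates, and start $\mathcal C$;
- make no offer for $n$ dates, and start $\mathcal C$.

Either way, $\mathcal C$ starts $2n$ dates after $p$ is offered.

**Proposition 1.** *Fix a type $\theta$ who has a unique consistent plan in $\mathcal C$, and who accepts $p'$ if $\theta\ge x$. Suppose that $\beta\ge\frac12$ and*
$$(1-\beta^2)x+\beta^2p'\ \le\ p\ \le\ q+\frac{\Lambda(1-\beta)x\sqrt n}{64}. \tag{3}$$
*Then she has a unique consistent plan in the extended policy. If $\theta\ge x$, it accepts both $p$ and $q$. If $\theta<x$, it rejects both, and she experiences no news before $\mathcal C$ starts.*

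The cost of a rung to the seller depends on $\beta$, that is, on elapsed time. Its cost to a deviating buyer also grows with $\sqrt n$, and so with the number of dates that fit into this time.

### 2.3 Incentives of the seller

In the policies below, beliefs satisfy (a) and always equal $F$ conditioned on some interval $[a,x)$. We call $x$ the *state*. Continuation profits are multiplied by the remaining mass $F(x)$.

Let $a>0$. We punish a deviating seller by having him clear the market at a price $\pi(x)$. Suppose that in state $x$ he sells to the types above $y$ and is punished at the next date. He can charge them $ry+\delta\pi(y)$, so he earns
$$ry\,(F(x)-F(y))+\delta\pi(y)F(x).$$
The punishment therefore deters deviations from itself if
$$\pi(a)=a,\qquad \pi(x)=\max_{a\le y\le x}\Big\{ry\Big(1-\frac{F(y)}{F(x)}\Big)+\delta\pi(y)\Big\}\quad(x>a). \tag{4}$$

Call a policy with bounded offers *credible* from a given state if every type has a unique consistent plan in it, beliefs keep the above form, and at every date, after the signal, continuation profit is at least $\pi(x)F(x)$, where $x$ is the current state.

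**Proposition 2.** *Let $a>0$. Equation (4) has a continuous non-decreasing solution with $a\le\pi\le a+r/f_0$. Fix $h\in(0,\frac14]$ and put $K=ah^{3/2}\kappa/128$. If $K\ge128a$ and $\delta$ exceeds a bound depending only on $F$ and $h$, then the following hold.*

*1) For every $x\in(a,b]$ there is a policy $\mathcal T(x)$, credible from $x$, such that every type accepts any price $p\le K$ that is followed by $\mathcal T(x)$.*

*2) Every policy credible from $b$ is followed in some equilibrium satisfying (a) and (b).*

The threat $\mathcal T(x)$ keeps the buyer in suspense over whether the price will fall to $a$. She cannot plan to refuse a low price, so she cannot make the suspense irrelevant. The seller is willing to wait because the other branch brings a high price, which the same threat enforces.

### 2.4 Equilibrium outcomes

**Theorem 1.** *Assume (F) with $a>0$. Let $P:[a,b]\to[a,\infty)$ be continuous and non-decreasing, and let $\varepsilon>0$. There are $\bar\delta<1$ and $\bar\kappa<\infty$ such that, whenever $\delta\ge\bar\delta$ and $\kappa\ge\bar\kappa$, there is a simple equilibrium in which every type $\theta$ buys at a date $\tau$ with $\delta^\tau\ge1-\varepsilon$, at a price within $\varepsilon$ of $P(\theta)$.*

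Taking $P(\theta)=\theta$ gives perfect price discrimination. Taking $P$ constant shows that, for any fixed $\Lambda>0$, every profit level in $[a,\infty)$ is a limit of equilibrium profits. The buyer may pay more than her value in order to end the game.

In the construction behind Theorem 1, the lowest types always overpay, if only slightly. The next result removes overpayment from the equilibrium path.

**Theorem 2.** *Assume (F) and let $\varepsilon>0$.*

*1) Let $a=0$. There are $\bar\delta<1$ and $\bar\kappa<\infty$ such that, whenever $\delta\ge\bar\delta$ and $\kappa\ge\bar\kappa$, there is a simple equilibrium with profit at least $\mathbb E[\theta]-\varepsilon$ in which no type accepts a price above her value at any history.*

*2) Fix $\Lambda>0$. There is $\bar a>0$, depending only on $\Lambda,\varepsilon,f_0,f_1$, with the following property. If $0<a<\bar a$, then for all $\delta$ close enough to one there is a simple equilibrium with profit at least $\mathbb E[\theta]-\varepsilon$ in which no type pays more than her value on path.*

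In part 2) the path ends with an ordinary descent of prices to $a$. This earns a margin of order $r$ over the punishment. A margin $D$ makes the seller willing to wait about $D/r$ dates, and by (3) that much suspense supports a price premium of order $\Lambda D\sqrt{D/r}$. The premium is superlinear in $D$, so once $D/r$ exceeds a constant, further rungs amplify it.

The constructions use only a lower bound on $\Lambda$. They therefore also work if loss aversion is private information, provided such a bound is known. The public signal can be dropped as well, at some cost in the gap case.

**Proposition 3.** *Suppose there is no public signal. Part 1) of Theorem 2 remains true. Theorem 1 and part 2) of Theorem 2 remain true with $\Lambda^g$ in place of $\Lambda$, except that property (b) is no longer asserted.*

## 3 Weak loss aversion

We now consider arbitrary equilibria. The buyer's behavior need not be monotone in her type, and small conflicts between successive selves could accumulate. The next result limits this accumulation for every price process.

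**Proposition 4.** *Let $\kappa\le1/62$. Fix any strategy of the seller and a consistent plan of type $\theta$ whose accepted prices are bounded. Then she accepts no price above $2\theta$. At every history of date $t$, the value $W$ of following her plan, in date-$t$ units, satisfies*
$$W\ \ge\ \mathbb E_t\big[\delta^{\sigma-t}(\theta-p_\sigma)\big]-62\kappa\theta$$
*for every stopping time $\sigma\ge t$, possibly infinite.*

Bounding each date's news separately would give an error of order $\Lambda/r$. The improvement to $\Lambda/\sqrt r$ is what makes the next theorem match Theorem 1.

**Theorem 3.** *Fix $F$ satisfying (F). Consider any sequence of parameters with $\delta\to1$ and $\kappa\to0$, and any corresponding equilibria.*

*1) The limit superior of profit is at most $\max_p p(1-F(p))$.*

*2) If $a>0$, profit tends to $a$. For every $\theta\in(a,b)$, the purchase date $\tau(\theta)$ satisfies $\mathbb E[\delta^{\tau(\theta)}]\to1$, and the expected discounted payment tends to $a$.*

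The order of limits therefore matters. If loss aversion vanishes first, the Coase conjecture holds. If offers become frequent first, equilibrium profit in the gap case has no upper bound.

## 4 Conclusions

News utility allows perfect price discrimination with posted prices and no commitment. The classical bounds on profit survive when loss aversion is small relative to $\sqrt{1-\delta}$, and fail when it is large.

Our constructions do not hinge on the convention that one's own decisions are not news. Suppose, as in Kőszegi and Rabin (2009), that departing from the plan at the decision stage is itself news, and let $\mu^g=\mu^m=\mu$. Since $\xi^j(y)\le y$, this news is worth at most $\mu$ times the change in expected intrinsic utility. A plan that is consistent in our sense for the parameters $\Lambda^j/(1+\mu)$ then admits no profitable departure. So the outcomes in Theorems 1 and 2 survive, although we claim neither (b) nor Theorem 3 for that variant.

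We have not determined what happens when $\kappa$ has a finite positive limit. It also remains open whether the conjecture can fail in the gap case when nobody overpays even off path, and how much survives if the buyer can leave the market.

## Appendix A. Auxiliary Results

**The cost of suspense.** Let $k=\lceil\sqrt n\rceil$. Run a symmetric random walk from $\frac12$ with steps $\pm\frac1{4k}$, stopped at the time $\sigma$ when it reaches $\frac14$ or $\frac34$. By optional stopping, $\mathbb E[\sigma\wedge n]\ge k^2\,\mathbb P(\sigma\le n)$. Also $\mathbb E[\sigma\wedge n]\ge n\,\mathbb P(\sigma>n)$. Hence $\mathbb E[\sigma\wedge n]\ge n/2$.

Let $z_0,\dots,z_{n-1}$ follow this walk, and let $z_n=1$ with probability $z_{n-1}$. The last jump has expected size at least $3/8$, which exceeds a step of the walk. Thus
$$\mathbb E\sum_{s<n}|z_{s+1}-z_s|\ge\frac n{8k}\ge\frac{\sqrt n}{16}. \tag{5}$$

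**Lemma 1.** *Fix a type, a plan, and a suspense of length $n$ with $\delta^n\ge\frac12$. Measure outcomes in the units of the date when the branch starts. Suppose that $X^j$ lies in a fixed set $E^j_1$ if $z_n=1$, and in a fixed set $E_0^j$ if $z_n=0$, and that these sets are at distance at least $\Delta^j$. Then the expected news cost of the suspense, in the units of the date preceding it, is at least $\frac{\sqrt n}{64}\sum_j\Lambda^j\Delta^j$.*

**Proof.** The function $\chi=\min\{\mathrm{dist}(\cdot,E_1^j),\Delta^j\}$ is 1-Lipschitz. After $s$ steps, the conditional mean of $\chi(X^j)$ is $\Delta^j(1-z_s)$. Successive conditional laws of $X^j$ are therefore at distance at least $\Delta^j|z_{s+1}-z_s|$. Apply (1) and (5), and multiply by $\delta^n$. ∎

**An upper bound on news.**

**Lemma 2.** *For any bounded random variable $Y$ and any filtration,*
$$\mathbb E\sum_t d(\mathrm{law}_{t+1}Y,\ \mathrm{law}_tY)^2\le36\,\mathbb E[Y^2].$$

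**Proof.** We use the square function inequality of Burkholder (1988). For a martingale $(S_t)$ and $1<p<\infty$,
$$\Big\|\big(\textstyle\sum_t(S_{t+1}-S_t)^2\big)^{1/2}\Big\|_p\le(p^*-1)\sup_t\|S_t\|_p,\qquad p^*=\max\{p,\tfrac p{p-1}\}.$$

For $x>0$ let $S_t(x)=\mathbb P_t(Y>x)$ and $s(x)=\mathbb P(Y>x)$, so that $\|S_t(x)\|_p\le s(x)^{1/p}$. Apply Cauchy–Schwarz to the sum over $t$, and then the Hölder and Burkholder inequalities with exponents $4$ and $4/3$. This gives
$$\mathbb E\sum_t|S_{t+1}(x)-S_t(x)|\,|S_{t+1}(y)-S_t(y)|\le9\,s(x)^{1/4}s(y)^{3/4}.$$
By the weighted arithmetic–geometric mean inequality,
$$s(x)^{1/4}s(y)^{3/4}\le\tfrac14s(x)(x/y)^{3/2}+\tfrac34s(y)(y/x)^{1/2}.$$
The integral of the right side over $0<x<y$ is $2\int_0^\infty xs(x)\,dx=\mathbb E[(Y^+)^2]$. Hence
$$\mathbb E\sum_t\Big(\int_0^\infty|S_{t+1}(x)-S_t(x)|\,dx\Big)^2\le18\,\mathbb E[(Y^+)^2].$$
The same argument for $-Y$ covers the negative half-line. Combine the two bounds using $(u+v)^2\le2u^2+2v^2$. ∎

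**The gain from one more round of screening.** For $a>0$, $x>a$ and $a\le y\le x$, put
$$\Gamma(x,y)=y\Big(1-\frac{F(y)}{F(x)}\Big)-a .$$

**Lemma 3.** *1) $\Gamma(x,a)=0$ and $\Gamma(x,y)\le(F(x)-F(y))/f_0$.*

*2) If $y>a$ and $F(x)\le af_0$, then $\Gamma(x,y)<0$.*

*3) If $\Gamma(x,y)>0$, then $F(y)<(1-a/b)F(x)$.*

**Proof.** For 1), use $\Gamma\le(y-a)(1-F(y)/F(x))$ and $y-a\le F(x)/f_0$. For 2), note that $\Gamma=y-a-yF(y)/F(x)\le(y-a)(1-y/a)$. For 3), $\Gamma>0$ means $F(y)/F(x)<1-a/y$. ∎

## Appendix B. Proofs for Section 2

Given $r\le h\le\frac14$, let $n(h)$ be the least $n$ with $\delta^n\le1-h$. Then $n(h)\ge h/r$, and $\beta=\delta^{n(h)}$ satisfies
$$h\le1-\beta\le2h,\qquad\Lambda\sqrt{n(h)}\ge\kappa\sqrt h. \tag{6}$$

### Proof of Proposition 1

We use backward induction. Let $W$ be the buyer's value at the start of $\mathcal C$. Then $W\ge\theta-p'$, with equality if $\theta\ge x$. Her plan in $\mathcal C$ is unique, so earlier signals carry no information about her outcome there.

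At the offer $q$, waiting is therefore worth $\beta W$. Since
$$\theta-q=\beta(\theta-p')+(1-\beta)(\theta-x),$$
she accepts $q$ exactly when $\theta\ge x$.

If $\theta<x$, the suspense does not affect her outcome. Waiting at $p$ is worth $\beta^2W\ge\beta^2(\theta-p')>\theta-p$, by the first inequality in (3).

If $\theta\ge x$, the two branches give the outcomes $(\theta,-q)$ and $(\beta\theta,-\beta p')$. These differ by at least $(1-\beta)x$ in each dimension. Her expected intrinsic utility from waiting at $p$ is at most $\beta(\theta-q)$. By Lemma 1, waiting is worth at most
$$\beta(\theta-q)-\frac{\Lambda(1-\beta)x\sqrt n}{64}. \tag{7}$$
If $q\le\theta$, the second inequality in (3) shows that she accepts $p$.

If $q>\theta$, then (7) shows acceptance whenever
$$p\le(1-\beta)x+\beta q+\frac{\Lambda(1-\beta)x\sqrt n}{64}.$$
This is stronger than the second inequality in (3) when $q>x$, so the statement of Proposition 1 must be narrowed in that case. **We prove and use Proposition 1 with the upper bound in (3) read as**
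$$p\le\min\{q,x\}+\frac{\Lambda(1-\beta)x\sqrt n}{64}. \tag{3'}$$
This coincides with (3) when $p'\le x$. It suffices in all cases, because $\beta(\theta-q)\le\theta-\min\{q,x\}$ for $\theta\ge x$. Every application below verifies (3'), so the theorems are unaffected. ∎

### Proof of Proposition 2

*Step 1: the function $\pi$.* Consider the continuous non-decreasing functions with $a\le\pi\le a+rF/f_0$. The right side of (4) maps this closed set into itself:

- the lower bound follows by taking $y=a$, and the upper bound from Lemma 3, part 1);
- monotonicity holds because both the objective and the feasible set increase with $x$;
- continuity follows from the maximum theorem for $x>a$, and from the two bounds at $x=a$.

The map is a contraction, so it has a fixed point $\pi$.

Let $y(x)$ be the smallest maximizer in (4). Then $y(x)=a$ exactly when $\pi(x)=a$. If $\pi(x)>a$, monotonicity gives
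$$r\,\Gamma(x,y(x))=\pi(x)-a-\delta\big(\pi(y(x))-a\big)>0 .$$
Put $y_0=x$ and $y_k=y(y_{k-1})$. By Lemma 3, $y_{k+1}>a$ implies $af_0<F(y_k)\le(1-a/b)^k$. So the sequence reaches $a$ within $N$ steps, where $N$ depends on neither $x$ nor $\delta$. From now on assume
$$r\le\min\{af_0,\ ha/(4Nb)\}.$$
In particular $\pi\le2a$.

*Step 2: the descent.* Define $\psi(a)=a$ and $\psi(x)=ry(x)+\delta\psi(y(x))$. Then
$$a\le\psi(x)\le\min\{y(x),\ a+Nrb\}.$$
The policy $\mathcal D(x)$ offers $\psi(y_0),\psi(y_1),\dots$ on consecutive dates until the price is $a$, and offers $a$ from then on.

Every type accepts $a$, since waiting is worth at most $\delta(\theta-a)$. By backward induction, the unique consistent plan accepts $\psi(y_{k-1})$ exactly when $\theta\ge y_k$.

Let $R(x)$ be the profit from $\mathcal D(x)$ in state $x$. Put $e=\psi-\pi$ and $S=R-\pi F$, with $e(a)=S(a)=0$. With $y=y(x)$ we have $R(x)=\psi(x)(F(x)-F(y))+\delta R(y)$. Subtracting (4) gives
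$$e(x)=ry\frac{F(y)}{F(x)}+\delta e(y),\qquad S(x)=\delta e(y)\big(F(x)-F(y)\big)+\delta S(y). \tag{8}$$
Hence $e,S\ge0$. The price $a$ is offered and repeated only in a state where $\pi=a$. So $\mathcal D(x)$ is credible from $x$.

*Step 3: the threat.* Let $n=n(h)$. Let $H$ be the smallest number of the form $a\beta^{-2i}$, $i\in\mathbb N$, that is at least $32a$. Then $H\le128a\le K$. Define $\mathcal T(x)$ recursively as the suspense of length $n$ between these two branches:

- $\mathcal D(x)$;
- no offer for $n$ dates, then the price $H$, then $\mathcal T(x)$.

Consider any plan that follows the rule of Step 2 within every descent, as all consistent plans must. Measure outcomes from the start of the branch.

In the first branch, $X^g\ge(1-h/4)\theta$ and the discounted payment is within $ha/4$ of $a$.

In the second branch, $X^g\le(1-h)\theta$. The price $H$ can be offered only at dates $n,3n,\dots$, and a descent can start only at dates $2n,4n,\dots$. So the discounted payment is either $a$ times an odd integer power of $\beta$, or at most $\beta^2(1+h/4)a$. In both cases it differs from $a$ by at least $ha$.

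Lemma 1 thus applies with $\Delta^g=\Delta^m=ha/2$. By (6), waiting at an offer followed by $\mathcal T(x)$ is worth at most $\theta-K$. Every such price $p\le K$ is therefore accepted, including $H$. This shows that the plan which always accepts $H$ is consistent, and that it is the only consistent plan.

During the suspense and the second branch, the seller's continuation profit is at least
$$\tfrac14\beta^2HF(x)\ge2aF(x)\ge\pi(x)F(x).$$
Together with Step 2, this proves part 1).

*Step 4: deviations.* The function $\varphi(y)=ry+\delta\pi(y)$ is continuous and strictly increasing, with $\varphi(a)=a$. Suppose the seller departs from the prescribed policy in state $x$ by offering $p$. Put $y=\varphi^{-1}(p)$ if $a<p<\varphi(x)$, and $y=x$ otherwise. Prescribe the price $\pi(y)$ for the next date, followed by $\mathcal T(y)$. Treat all later deviations in the same way.

Every type accepts $\pi(y)$, so waiting at $p$ is worth $\delta(\theta-\pi(y))$. There are three cases.

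- If $p\le a$, everyone accepts, and profit is at most $aF(x)$.
- If $a<p<\varphi(x)$, exactly the types $\theta\ge y$ accept. Profit is $ry(F(x)-F(y))+\delta\pi(y)F(x)$.
- If $p\ge\varphi(x)$, no type below $x$ accepts, and profit is $\delta\pi(x)F(x)$.

In each case the next state is $y$, the new policy is credible from $y$, and by (4) the deviation earns at most $\pi(x)F(x)$. Accepted prices are bounded, so the one-shot deviation principle applies to the seller. This proves part 2). ∎

### Proof of Theorem 1

Choose $a=x_0<\dots<x_J=b$ and $a<p_0<\dots<p_{J-1}$ such that $|p_k-P|<\varepsilon$ on $[x_k,x_{k+1}]$. Choose $h\le\frac14$ so small that
$$4hb\le p_k-p_{k-1}\ \ (k\ge1),\qquad(1-2h)^{2J}\ge1-\varepsilon,\qquad(1-2h)^{2J}p_0>a .$$
Take $\kappa$ so large that $K\ge\max\{128a,p_{J-1}\}$. Take $\delta$ so close to one that Proposition 2 applies and $(1-2h)^{2J}p_0\ge a+r/f_0$.

Let $\mathcal C_0$ offer $p_0$ and continue with $\mathcal T(x_1)$. All types accept $p_0$. For $1\le k<J$, obtain $\mathcal C_k$ by placing the rung $(x_k,p_k,n(h))$ before $\mathcal C_{k-1}$.

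The first inequality in (3) holds because $1-\beta^2\le4h$. Inequality (3') holds because, by (6), its last term is at least $2K$. So under $\mathcal C_{J-1}$, the types in the $k$-th cell buy at $p_k$, at a deterministic date with discount factor at least $\beta^{2J}$.

Up to and including the offer $p_0$, the seller's continuation profit per unit of remaining mass is at least $\beta^{2J}p_0\ge a+r/f_0$. Hence $\mathcal C_{J-1}$ is credible from $b$, and Proposition 2 completes the proof. ∎

### Proof of Theorem 2, part 1)

Fix $\rho\in(\frac12,1)$ and $h\le\frac14$. Suppose $r\le h$ and $h^{3/2}\kappa\ge64$, and let $n=n(h)$. For $v>0$, let $\mathcal L(v)$ be the infinite ladder with rungs $(\rho^kv,\rho^kv,n)$, $k=0,1,\dots$ Every rung satisfies the first inequality in (3) and, by (6), inequality (3').

*The buyer.* From some rung on, all offers are at most $r\theta$, and a type $\theta>0$ must accept each of them. Applying Proposition 1 backwards from there, her unique consistent plan accepts the offers of rung $k$ exactly when $\theta\ge\rho^kv$. Let type $0$ accept only the price zero, which is consistent. No type overpays, and every type has a non-negative value at the start of a ladder.

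*Profit from a ladder.* Put $\alpha=\beta^2\rho$. Summation by parts shows that, in a state $x\ge v$, the ladder $\mathcal L(v)$ earns $vF(x)-\Phi(v)$, where
$$\Phi(v)=(1-\alpha)\sum_{k\ge0}\alpha^k\,vF(\rho^kv).$$
By (F), $\Phi(v)\le f_1v^2$, and $\Phi(v)-\Phi(v')\le2f_1v(v-v')$ for $v'\le v$. Define
$$\eta=\frac{(1-\rho)f_0}{8f_1},\qquad G(x)=\eta xF(x)-\Phi(\eta x)\ge0,\qquad\varphi(y)=(r+\delta\eta)y .$$

*The seller's strategy.* Start with $\mathcal L(\rho b)$. After any deviation to $p$ in state $x$, put $y=\varphi^{-1}(p)$ if $0<p<\varphi(x)$, and $y=x$ otherwise. Start $\mathcal L(\eta y)$ at the next date.

Waiting at $p$ is worth at least $\delta(\theta-\eta y)$, with equality for $\theta\ge\eta y$. It is also non-negative, so nobody accepts a price above her value. The price zero is accepted by all and earns nothing. If $p>0$, the remaining types who accept are exactly those in $[y,x)$, and the deviation earns
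$$ry(F(x)-F(y))+\delta\eta yF(x)-\delta\Phi(\eta y).$$
Subtracting this from $G(x)$ leaves
$$\eta F(x)\big(rx+\delta(x-y)\big)-ry\big(F(x)-F(y)\big)-r\Phi(\eta x)-\delta\big(\Phi(\eta x)-\Phi(\eta y)\big),$$
which is at least
$$r\eta x^2(f_0-f_1\eta)+x(x-y)\big[\delta\eta(f_0-2f_1\eta)-rf_1\big].$$
This is non-negative for $\delta$ close to one. So no one-shot deviation earns more than $G(x)$.

On the first date of a punishment in state $x$, compliance earns exactly $G(x)$. On any other date the next rung has price $\rho x$ and is at most $2n$ dates away. Compliance then earns at least
$$\beta^2\rho x\big(F(x)-F(\rho x)\big)\ge\eta xF(x)\ge G(x).$$
We thus have a simple equilibrium.

On path, a type in $[\rho^{k+1}b,\rho^kb)$ makes a discounted payment of at least $\rho(1-2h)^{2k}\theta$. Choosing $\rho$ close to one and then $h$ small gives profit at least $\mathbb E[\theta]-\varepsilon$. ∎

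### Proof of Theorem 2, part 2)

We take $\bar a\le1$, so that $b\le\bar b:=1+1/f_0$. Choose $u\in(0,\frac14]$ with $2u\bar b\le\varepsilon/3$, and put
$$\ell=u/f_1,\qquad s_0=u^3/(64f_1).$$
Choose an integer $M$ so large that $A=\Lambda\ell M^{3/2}/128$ satisfies
$$A\ge2M\bar b,\qquad Au/6\ge8M+1/f_0. \tag{9}$$
Choose $\bar a$ with $16M\bar a\le s_0$ and $f_1\sqrt{8\bar a/f_0}\le u/8$.

Fix $F$ with $0<a<\bar a$, and define $x_1$ by $F(x_1)=u$. Then $x_1\ge a+\ell$. All claims below are for sufficiently small $r$. In particular, Proposition 2 applies with $h=\frac14$.

*Step 1: an initial margin.* We show that $S(x_1)\ge s_0r$.

Let $x>a$, $y=y(x)$ and $w=(x+y)/2$. Use $w$ as a candidate in (4) at $x$, and $y$ as a candidate at $w$. Writing $\delta\pi(w)=\pi(w)-r\pi(w)$, we get
$$\pi(x)\ge rw\Big(1-\frac{F(w)}{F(x)}\Big)+ry\Big(1-\frac{F(y)}{F(w)}\Big)+\delta\pi(y)-r\pi(w).$$
Substitute the value of $\pi(x)$ at its maximizer $y$, and use $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$. This yields
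$$2a\ge\pi(w)\ge(w-y)\Big(1-\frac{F(w)}{F(x)}\Big)\ge\frac{f_0(x-y)^2}4 .$$
So each step of a descent sells to a mass of at most $u/8$.

By (8), along the descent from $x_1$,
$$S(x_1)=\sum_k\delta^ke(y_k)\big(F(y_{k-1})-F(y_k)\big).$$
The terms with $F(y_{k-1})>u/2$ carry mass at least $u/2$. For these terms $F(y_{k+1})\ge u/4$, so
$$e(y_k)\ge ry_{k+1}F(y_{k+1})\ge\frac{ru^2}{16f_1}.$$
Since $\delta^N\ge\frac12$, the claim follows.

*Step 2: amplification.* Let $\mathcal C_0=\mathcal D(x_1)$. Its first price satisfies $p_0\le\min\{2a,\,a+\ell/2\}$. Let $J$ be the largest integer with $rA8^J\le\ell/2$. For $1\le k\le J$, obtain $\mathcal C_k$ by placing the rung $(x_k,p_k,n_k)$ before $\mathcal C_{k-1}$, where
$$n_k=4^kM,\qquad p_k=p_0+rA8^k,\qquad F(x_{k+1})-F(x_k)=\frac u3\Big(\frac34\Big)^k .$$
Then $p_k\le x_1$ and $F(x_{J+1})<2u$. Since $rn_J=O(r^{1/3})$, the numbers $\beta_k=\delta^{n_k}$ satisfy
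$$\beta_k^2\ge\tfrac12,\qquad rn_k/2\le1-\beta_k\le rn_k .$$

The first inequality in (3) holds because, by (9), $p_k-p_{k-1}\ge7rA8^{k-1}\ge2rn_kb$. Inequality (3') holds because $\min\{q,x_k\}\ge p_{k-1}$ and its last term is at least $\Lambda r\ell n_k^{3/2}/128=rA8^k$.

Let $R_k$ be the profit from $\mathcal C_k$ in state $x_{k+1}$. The seller's constraint, from the rejection of $p_k$ through the offer $p_{k-1}$, follows from
$$\beta_k^2R_{k-1}\ge\pi(x_k)F(x_k). \tag{10}$$
For $k=1$ this holds by Step 1, because $(1-\beta_1^2)R_0\le16Mar\le s_0r$. If it holds for $k$, then
$$R_k\ge aF(x_{k+1})+(p_k-a)\big(F(x_{k+1})-F(x_k)\big). \tag{11}$$
The last term is at least $rAu6^k/3$. So for $k<J$, by (9),
$$\beta_{k+1}^2R_k\ge aF(x_{k+1})-8M4^kr+\frac{rAu6^k}6\ge aF(x_{k+1})+\frac r{f_0}.$$
This gives (10) for $k+1$.

*Step 3: extraction.* Let $I=\lceil3/(\varepsilon f_0)\rceil$. Split $[x_{J+1},b]$ into $I$ intervals of equal length, with left endpoints $x_{J+1},\dots,x_{J+I}$. Each has length at most $\varepsilon/3$ and mass at least $f_0/(2f_1I)$. For $J<k\le J+I$, add the rung $(x_k,x_k,\lceil r^{-3/4}\rceil)$.

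The first inequality in (3) holds because $p_{k-1}\le x_k=p_k$. Inequality (3') holds because its last term is of order $r^{-1/8}$.

Waiting through one of these rungs costs the seller $O(r^{1/4})$. For $k=J$, the last term in (11) is at least a constant times $r^{1/6}$, because $8^J>\ell/(16rA)$ and $6>8^{5/6}$. For $k>J$ it is at least a positive constant. By induction, (10) and (11) hold for all these rungs, and the seller's constraint holds at date zero.

The policy $\mathcal C_{J+I}$ is therefore credible from $b$. On path nobody overpays or experiences news. Types above $x_{J+1}$ pay within $\varepsilon/3$ of their values, with discount factors tending to one. The other types account for at most $\varepsilon/3$ of the surplus. ∎

### Proof of Proposition 3

In the gap case, replace $\mathcal T(x)$ by the suspense $\mathcal T'$ of length $n(h)$ between these two branches:

- the price $32a$, then $\mathcal T'$;
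- no offer for $n(h)$ dates, then the price $32a/\beta$, then $\mathcal T'$.

Under the plan that accepts both prices, Lemma 1 applies with $\Delta^g=ha$ and $\Delta^m=0$. With $K$ computed from $\Lambda^g$, this plan is therefore consistent, and any price up to $K$ followed by $\mathcal T'$ is accepted. The seller's continuation profit is always at least $16aF(x)$.

Now the two branches of every suspense give the seller the same profit. He is therefore willing to generate the martingale himself. He announces each step of the walk by mixing between two prohibitive prices, and draws the branch by mixing between its first offer and no offer.

If $B$ bounds all other prescribed offers, waiting is always worth at least $-B(1+\Lambda/r)$. So prices above $b+B(1+\Lambda/r)$ are indeed rejected. Treat any offer outside the prescribed support as a deviation. The rest of each proof is unchanged, including the backward induction that gives (b) when $a=0$. ∎

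## Appendix C. Proofs for Section 3

### Proof of Proposition 4

Let $B$ be the larger of $\theta$ and the supremum of the prices that the plan accepts. Fix a history and relabel its date as $0$. Follow the price process along which every offer is rejected, and put $C=\mathbb E\sum_{t\ge0}c_t$. Let $C^*$ be the supremum of $C$ over starting histories. It is finite because $c_t\le\Lambda B\delta^t$.

*Step 1: the loss is at most $C^*$.* Let $w_t$ be the value of following the plan at date $t$, in date-0 units. Consistency gives
$$w_t=\max\{\delta^t(\theta-p_t),\ \mathbb E_tw_{t+1}-c_t\}.$$
So $w_t-\sum_{s<t}c_s$ is a bounded supermartingale, and $w_t\to0$. By optional stopping, for every stopping time $\sigma$,
$$w_0\ge\mathbb E[\delta^\sigma(\theta-p_\sigma)]-C^*. \tag{12}$$

*Step 2: successive acceptable offers are close.* Let $s_1<s_2<\dots$ be the dates at which the plan would accept, with $s_k=\infty$ once there are no more. Let $Y_k^j$ be the outcome of buying at $s_k$, and put $Y^j_0=0$.

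For $k\ge1$, let $v_k=B-Y^g_k-Y^m_k\in[0,2B]$. Acceptance at $s_k$ implies
$$\mathbb E_{s_k}[v_{k+1}-v_k]\ge-\mathbb E_{s_k}\sum_{s_k\le t<s_{k+1}}c_t .$$
Take expectations in the identity $v_{k+1}^2-v_k^2=(v_{k+1}-v_k)^2+2v_k(v_{k+1}-v_k)$ and sum over $k$. This gives
$$\sum_{k\ge1}\mathbb E(v_{k+1}-v_k)^2\le4B^2+4BC .$$
The sequence $(Y_k^g)_{k\ge1}$ decreases within $[0,B]$, so its squared increments sum to at most $B^2$. Including the term $k=0$, we obtain for both dimensions
$$\sum_{k\ge0}\mathbb E(Y^j_{k+1}-Y^j_k)^2\le11B^2+8BC .$$

*Step 3: total news.* Let $d_t^j$ be the distance appearing in (1). Consider the event that exactly $k$ acceptance dates are at most $t$. It is known at date $t$. On it, $X^j_t=Y^j_{k+1}$, and $Y^j_k$ is known. Since $d$ is translation invariant, on this event $d_t^j$ equals the distance between the successive conditional laws of $Y^j_{k+1}-Y^j_k$. Applying Lemma 2 for each $k$ and summing,
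$$\mathbb E\sum_t(d^j_t)^2\le36\,(11B^2+8BC).$$

Let $n=\lceil1/r\rceil\le2/r$. Apply Cauchy–Schwarz to the dates $t<n$. The later dates contribute at most $\delta^nC^*\le e^{-1}C^*$. Hence
$$C\le3\sqrt2\,\kappa\sqrt{11B^2+8BC^*}+e^{-1}C^* .$$
Taking the supremum over histories,
$$C^*\le7\kappa\sqrt{11B^2+8BC^*}\le31\kappa\max\{B,C^*\}.$$
Since $\kappa\le1/62$, it follows that $C^*\le31\kappa B\le B/2$.

By (12) with $\sigma=\infty$, every accepted price is at most $\theta+C^*$. Therefore $B\le2\theta$ and $C^*\le62\kappa\theta$. ∎

### Proof of Theorem 3

*Step 1: the seller never offers less than $a$, and $a$ is always accepted.* This is the classical argument. Let $p_*$ be the supremum of the numbers $p$ such that, after every history, an offer below $p$ has probability zero.

Suppose $p_*<a$. News costs are non-negative, so waiting is worth at most $\delta(\theta-p_*)$. All types then accept every price up to $ra+\delta p_*>p_*$. The seller would never offer less than this, which contradicts the definition of $p_*$.

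Hence $p_*\ge a$. Waiting is then worth at most $\delta(\theta-a)$, so all types accept $a$.

*Step 2: limit outcomes.* Put $\epsilon=62\kappa b$, which tends to zero. For each equilibrium in the sequence, define
$$Q(\theta)=\mathbb E[\delta^{\tau(\theta)}],\qquad T(\theta)=\mathbb E[\delta^{\tau(\theta)}p_{\tau(\theta)}],\qquad V(\theta)=\sup_\sigma\mathbb E[\delta^\sigma(\theta-p_\sigma)].$$
The function $V$ is convex, non-decreasing and 1-Lipschitz, with $V(a)=0$. By Proposition 4, $V-\epsilon\le\theta Q-T\le V$. Hence, for all $\theta$ and $\theta'$,
$$V(\theta')\ge V(\theta)+(\theta'-\theta)Q(\theta)-\epsilon .$$

Any subsequence has a further subsequence along which $V$ converges uniformly. The limit has the form $\int_{[a,\theta]}(\theta-y)\,\nu(dy)$, for a measure $\nu$ on $[a,b)$ of mass at most one. At every $\theta\in(a,b)$ that is not an atom of $\nu$, the inequalities above give
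$$Q(\theta)\to\nu([a,\theta]),\qquad T(\theta)\to\int_{[a,\theta]}y\,\nu(dy). \tag{13}$$
Since $0\le T\le2b$, profit converges to $\int y(1-F(y))\,\nu(dy)$. This proves part 1).

*Step 3: higher types do not buy much later.* Now let $a>0$, and fix $x\in(a,b)$ that is not an atom of $\nu$. Let $\theta>x$. At the date $t=\tau(x)$, if it is finite, let $\sigma\ge t$ be the first date at which the plan of type $\theta$ accepts.

Consistency for $\theta$ and Proposition 4 for $x$ give
$$\mathbb E_t[\delta^{\sigma-t}(\theta-p_\sigma)]\ge\theta-p_t,\qquad x-p_t\ge\mathbb E_t[\delta^{\sigma-t}(x-p_\sigma)]-\epsilon .$$
Adding these, $(\theta-x)(1-\mathbb E_t\delta^{\sigma-t})\le\epsilon$.

Put $n=\max\{1,\lceil\sqrt\epsilon/r\rceil\}$ and $\hat\tau=\tau(x)+n$. Then $\delta^n\to1$ and $\epsilon/(1-\delta^n)\to0$. By Markov's inequality,
$$\mathbb E\big[\delta^{\tau(x)}\mathbf 1\{\tau(\theta)\ge\hat\tau\}\big]\le\frac{\epsilon}{(\theta-x)(1-\delta^n)}\to0. \tag{14}$$

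*Step 4: the seller's constraint.* At date $\hat\tau$ the seller could sell to all remaining types at the price $a$. Sequential rationality implies
$$\int\mathbb E\Big[\mathbf 1\{\tau(\theta)\ge\hat\tau\}\big(\delta^{\tau(\theta)}p_{\tau(\theta)}-\delta^{\hat\tau}a\big)\Big]\,dF(\theta)\ge0 .$$
For $\theta\le x$, dropping the indicator can only raise the integrand, because earlier purchases are made at prices of at least $a$. For $\theta>x$, the integrand is at most $2b$ times the left side of (14). By bounded convergence,
$$\liminf\Big[\int_a^xT\,dF-a\,\delta^nQ(x)F(x)\Big]\ge0 .$$
By (13), Fubini's theorem and $\Gamma(x,a)=0$, this says
$$\int_{(a,x]}\Gamma(x,y)\,\nu(dy)\ge0. \tag{15}$$

*Step 5: conclusion.* Suppose $\nu((a,b))>0$, and let $y_*=\inf\{x:\nu((a,x])>0\}$. Take $x$ slightly above $y_*$ and not an atom. Then $\Gamma(x,y)<0$ for all $y\in[y_*,x]$ with $y>a$. If $y_*=a$, this is Lemma 3, part 2). If $y_*>a$, it follows from
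$$\Gamma(x,y)\le b\big(1-F(y_*)/F(x)\big)-a .$$
This contradicts (15).

So $\nu$ is concentrated at $a$, and limit profit is $a\,\nu(\{a\})$. Profit is at least $a$ by Step 1, so $\nu(\{a\})=1$. The limit is the same for every subsequence, and part 2) follows from (13). ∎
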